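# Optimal Deadline Scheduling at an Energy Harvesting Base Station: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the scheduling of download requests with deadlines at one energy harvesting base station with one channel, an unlimited battery and known energy arrivals. Mlika, Driouch and Ajib proved that an algorithm of Moore–Hodgson type serves the maximum number of users from every prefix of the deadline order. We give a shorter proof, valid for arbitrary demands, deadlines, arrivals and tie-breaking. First, the energy constraints are absorbed into one capacity function. Next, a one-paragraph induction shows that any feasible set of users is matched by equally many users kept by the algorithm, with no larger total demand. The induction modifies no optimal schedule and checks no deadline after an exchange. It also proves the classical Moore–Hodgson theorem. Finally, the analysis shows that the output uses the least energy among optimal schedules and can be computed with $O(T+U\log U)$ operations for $T$ slots and $U$ users.

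**Index Terms.** Scheduling, energy harvesting, deadlines, Moore–Hodgson algorithm, number of late jobs.

## I. Introduction

A base station that runs on harvested energy may have to stay silent while requests are waiting. When those requests have hard deadlines, it must choose which users to serve. Mlika, Driouch and Ajib [1] studied this choice under the name *RAED* (resource allocation with energy and deadline constraints). Their basic case, *RAED-SCSB*, has a single channel and a single energy harvesting base station (EBS).

Their algorithm for this case, `ALG-SCSB`$_1$, takes the users in deadline order and discards a largest user whenever the newest one cannot finish on time. Their main theorem [1, Theorem 1] states that the schedule held after each iteration is optimal for the users seen so far. In this paper, we give a simpler and self-contained proof of that theorem.

### A. Related Work

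When energy is always available, *RAED-SCSB* is the problem of minimizing the number of late jobs on one machine, and the algorithm is that of Moore and Hodgson [2]. An early inductive proof is due to Sturm [3]. The later proofs relevant here fall into two groups.

The first group modifies an optimal solution. The proof in [1], like the textbook proof in [4], shows by one induction that some optimal schedule avoids the discarded users, and concludes by a second induction. The simplest earlier proof known to us is by Cheriyan, Ravi and Skutella [5]. They exchange two jobs to obtain an optimal schedule that omits the first discarded job. They verify the deadlines before, at and after the first late job, and then apply induction to a smaller instance.

The second group uses dominance between sets of equal cardinality. Lawler's "tower of sets" property [6] says that feasible sets of least total length, one for each cardinality, can be chosen nested. In [7, Ch. 5] and [8], the Moore–Hodgson algorithm is derived from a dynamic program for such sets.

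Menezes and Plaxton [9] give a short exchange proof for Moore's other algorithm, which takes the jobs in order of length. Kumar et al. [10] adapt the Moore–Hodgson rule and its exchange argument to a different battery model, in which charging and execution cannot overlap.

We borrow an idea from each group. For the classical problem, the statement of our Lemma 3 is a known consequence of the tower property, and the swap in its proof is the usual one from [4], [5]. The simplification comes from applying that swap directly to that statement. Counting only usable time is also a standard device in scheduling with machine unavailability [11], and [1] uses a cumulative capacity for common deadlines.

### B. Contributions

For one channel, one EBS, an unlimited battery and known arrivals, we do the following.

- We prove [1, Theorem 1] in full, including feasibility, without relying on any earlier result.
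- We reduce the optimality argument to one induction with one swap (Lemma 3). It needs no deadline check after the swap, no auxiliary instance and no dynamic program.
- We deduce that the output has minimum energy among optimal schedules. We also obtain an $O(T+U\log U)$ implementation, compared with the bound $O(UT^2+U^2T)$ in [1].

### C. Organization

Section II gives the model. Section III describes the algorithm, proves its optimality and compares the proof with earlier ones. Section IV concludes.

## II. System Model

A frame has slots $1,\ldots,T$. In each slot the EBS either idles or transmits to one user, and a transmission costs one unit of energy. An amount $A_t\geq0$ of energy arrives at the start of slot $t$, and unused energy is stored without limit. Let $\Gamma(t)=A_1+\cdots+A_t$.

User $u\in\{1,\ldots,U\}$ needs a positive integer number $\nu_u$ of slots and has a deadline $d_u\in\{1,\ldots,T\}$. Users are numbered so that $d_1\leq\cdots\leq d_U$, with ties broken arbitrarily. We write $[u]=\{1,\ldots,u\}$. The *demand* of a set $F$ of users is $\nu(F)=\sum_{i\in F}\nu_i$, and a *largest* user of $F$ is one that maximizes $\nu_i$.

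**Definition 1 (Feasibility).** A schedule assigns each slot to at most one user, and the assigned slots are *busy*. It is *energy-feasible* if, for every $t$, at most $\Gamma(t)$ of the first $t$ slots are busy. It is *feasible* if, in addition, each user $i$ that appears in it has exactly $\nu_i$ slots, none later than $d_i$. A set of users is *feasible* if it is the set served by some feasible schedule.

Every subset of a feasible set is feasible, since the slots of the other users can be left idle.

**Definition 2 ($u$-optimality).** A feasible schedule of users from $[u]$ is *$u$-optimal* if no feasible subset of $[u]$ has more users.

## III. *RAED* with a Single Channel and a Single EBS

### A. Description of `ALG-SCSB`$_1$

The algorithm starts from the idle schedule $\Sigma^0$. Iteration $u=1,\ldots,U$ turns $\Sigma^{u-1}$ into $\Sigma^u$ as follows.

1. **Placement.** User $u$ receives slots one at a time, and energy is spent oldest first. That is, when $k$ slots are busy, $u$ receives the earliest idle slot $s$ with $\Gamma(s)\geq k+1$. Placement stops when $u$ has $\nu_u$ slots or no such $s$ exists.
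2. **Test.** If $u$ has $\nu_u$ slots, none later than $d_u$, the iteration ends.
3. **Removal.** Otherwise, a largest user $\ell$ among those present, including $u$, is erased. The later transmissions slide left, in order, along the previously busy slots to close the gap. The energy of the slots that become idle is returned. If $u$ is still present and incomplete, the algorithm goes back to Step 1.

Let $S^u$ be the set of users in $\Sigma^u$, with $S^0=\emptyset$.

*Remark.* These steps follow the prose description in [1], in which placement passes over busy slots. The printed pseudo-code omits to advance its slot pointer at a busy slot. For fractional arrivals we require a whole unit of energy per transmission, as the integer program in [1] does.

### B. Optimality of `ALG-SCSB`$_1$

We first deal with energy. Define

$$
c(0)=0,\qquad c(t)=\min\{\,c(t-1)+1,\ \lfloor\Gamma(t)\rfloor\,\}. \tag{1}
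$$

Since $\Gamma$ is nondecreasing, $c(t)-c(t-1)$ is $0$ or $1$. Call slot $t$ *open* when it is $1$. The open slots are those used by an EBS that transmits whenever it can, and $c(t)$ counts them up to $t$.

**Lemma 1.**

(a) *A schedule that uses only open slots is energy-feasible.*

(b) *In an energy-feasible schedule, at most $c(t)$ of the first $t$ slots are busy.*

(c) *If the busy slots are the first $k$ open slots, then Step 1 next selects the $(k+1)$st open slot, and fails only if there is none.*

*Proof.* Part (a) holds because $c(t)\leq\Gamma(t)$.

For (b), the number $b(t)$ of busy slots up to $t$ satisfies $b(t)\leq\min\{b(t-1)+1,\lfloor\Gamma(t)\rfloor\}$. Hence $b(t)\leq c(t)$ by induction.

For (c), the $(k+1)$st open slot, if it exists, is idle and has $\Gamma\geq k+1$. Any slot $s$ with $c(s)\leq k$ and $\Gamma(s)\geq k+1$ is open by (1). It is therefore one of the first $k$ open slots, and is already busy. ∎

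All users in $[u]$ are due by slot $d_u$, so part (b) gives

$$
\nu(F)\leq c(d_u)\qquad\text{for every feasible }F\subseteq[u]. \tag{2}
$$

**Lemma 2.** *The schedule $\Sigma^u$ is feasible. Moreover, with $X^u=S^{u-1}\cup\{u\}$ and $\ell$ a largest user of $X^u$,*

$$
S^u=\begin{cases}X^u,&\text{if }\nu(X^u)\leq c(d_u),\\ X^u\setminus\{\ell\},&\text{otherwise.}\end{cases} \tag{3}
$$

*Proof.* Placement takes the next open slot by Lemma 1(c), and removal frees only the last busy slots. So the busy slots always form an initial segment of the open slots, and the schedule is energy-feasible by Lemma 1(a). User $u$ is placed behind the others. It thus finishes by $d_u$ exactly when the users present have total demand at most $c(d_u)$.

Assume inductively that $\Sigma^{u-1}$ is feasible. If $\nu(X^u)\leq c(d_u)$, then $u$ is appended on time. Otherwise $\ell$ is removed, and $\nu_\ell\geq\nu_u$ together with (2) gives

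$$
\nu(X^u\setminus\{\ell\})\leq\nu(S^{u-1})\leq c(d_u).
$$

Hence $u$, if it remains, finishes on time, and there is no second removal. No other user is delayed. ∎

The next lemma is the entire optimality argument.

**Lemma 3.** *For every feasible $F\subseteq[u]$, there is a set $G\subseteq S^u$ with $|G|=|F|$ and $\nu(G)\leq\nu(F)$.*

*Proof.* We use induction on $u$, the case $u=0$ being trivial. Apply the hypothesis to $F\setminus\{u\}$, and add $u$ to the resulting set if $u\in F$. This gives $G\subseteq X^u$ with $|G|=|F|$ and $\nu(G)\leq\nu(F)$. We are done unless the algorithm removes a user $\ell\in G$. In that case, (2) and (3) give

$$
\nu(G)\leq\nu(F)\leq c(d_u)<\nu(X^u),
$$

so some $i\in X^u$ lies outside $G$. As $\ell$ is a largest user of $X^u$, replacing $\ell$ by $i$ in $G$ gives the required subset of $S^u$. ∎

**Theorem 1.** *For every $u=1,\ldots,U$ and every way of breaking ties, $\Sigma^u$ is $u$-optimal. Moreover, no $u$-optimal schedule uses less energy.*

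*Proof.* By Lemma 2, $\Sigma^u$ is feasible. By Lemma 3, every feasible $F\subseteq[u]$ satisfies $|F|=|G|\leq|S^u|$. If equality holds, then $G=S^u$, and so $\nu(S^u)\leq\nu(F)$. ∎

The recurrence (3) also gives a fast implementation. Computing $c$ takes $O(T)$ operations. Sorting the users and running (3) with a max-heap and a running total takes $O(U\log U)$. Writing the users of $S^U$ in order into the first open slots then produces $\Sigma^U$. The total is $O(T+U\log U)$ arithmetic operations and comparisons.

### C. Comparison with Earlier Proofs

Lemma 3 uses only (2), (3) and the fact that subsets of feasible sets are feasible. It therefore applies unchanged to the classical problem with positive real processing times and due dates, where $c(d)=d$. Lemma 1 is then unnecessary. The second paragraph of the proof of Lemma 2, followed by Lemma 3, is a complete proof of the Moore–Hodgson theorem.

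Table I compares the optimality arguments, leaving aside the feasibility of the algorithm's own output.

**Table I. Structure of the optimality proofs**

| Proof | Central claim | Work needed |
|---|---|---|
| [1], [4] | Some optimal schedule uses only kept and future users | A swap, feasibility of the modified schedule, and a second induction |
| [5] | Some optimal schedule omits the first discarded job | A swap, deadline checks for three groups of jobs, and induction on a reduced instance |
| [6]–[8] | Least-demand feasible sets can be chosen nested | Identifying a best set for each cardinality and tracking how these sets change |
| Lemma 3 | Some kept subset matches $F$ in size, with no larger demand | One induction with one swap |

The saving comes from what is asked of $G$. An exchange proof must keep a whole competing schedule feasible, including users the algorithm has not yet seen. A dominance proof must identify the best set of each size. Here $G$ need only have the right size and a small enough demand, and the swap visibly preserves both properties.

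## IV. Conclusion

We gave a self-contained proof that `ALG-SCSB`$_1$ is optimal after every iteration, for one channel and one EBS with an unlimited battery and known arrivals. A capacity function accounts for the energy, and one short induction compares the users kept by the algorithm with any feasible set. The same argument gives minimum energy among optimal schedules, an $O(T+U\log U)$ implementation and the classical Moore–Hodgson theorem. The results of [1] on several channels or several base stations are not treated here.
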